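# Sharp small-step rates of the hybrid steepest descent method for injective inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a nonexpansive mapping of a Hilbert space into a compact convex set, let $A$ be injective and inverse strongly monotone, and let $v$ solve the variational inequality for $A$ over $\operatorname{Fix}(S)$. We study how fast $ASx_n$ approaches $Av$ along $x_{n+1}=(I-c_nA)Sx_n$, in the limit of small steps with sum $t$. The mapping $S$ acts on its recurrent points as an orthogonal operator. Suppose that the eigenvalues of this operator lie in a given finite set of multiplicative rank $k$. Then the worst error over all dimensions has exact order $t^{-1/4}$ for $k\le1$, $t^{-1/4}\sqrt{\log t}$ for $k=2$, and $t^{-1/(k+2)}$ for $k\ge3$. We also find the exact order for gradients. For gradients in $\mathbb R^d$, the optimal small-step exponent is $1/2$ for $2\le d\le6$ and $2/(\lceil d/2\rceil+1)$ for $d\ge7$. On every noncompact bounded closed convex set, and for every vanishing sequence of steps, $ASx_n$ can fail to converge to $Av$.

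**MSC:** 49J40; 47H09; 47H05; 47J25

**Keywords:** variational inequality problem; hybrid steepest descent method; inverse strongly monotone operator; rate of convergence; averaging; Sobolev inequality

## 1 Introduction

Let $H$ be a real Hilbert space, $S$ a nonexpansive mapping on $H$, and $A$ a monotone operator. We write $VI(\operatorname{Fix}(S),A)$ for the set of $v\in\operatorname{Fix}(S)$ with $\langle y-v,Av\rangle\ge0$ for all $y\in\operatorname{Fix}(S)$. The *hybrid steepest descent method* looks for such a point by
$$x_{n+1}=(I-c_nA)Sx_n,\qquad x_0\in H,\quad c_n\in(0,1].\tag{1}$$
Its basic convergence theorem is due to Yamada. We state it with the step condition of Xu and Kim.

**Theorem 1.1** ([1, 2]) *Suppose that $\operatorname{Fix}(S)\neq\emptyset$, that $A$ is Lipschitz continuous and strongly monotone on $H$, and that*
$$c_n\to0,\qquad \sum_n c_n=\infty,\qquad c_n/c_{n+1}\to1.\tag{2}$$
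*Then $\{x_n\}$ converges strongly to the only point of $VI(\operatorname{Fix}(S),A)$.*

Iemoto [3] weakened strong monotonicity to injectivity together with $\beta$-inverse strong monotonicity. He obtained the following result for the implicit form of (1).

**Theorem 1.2** ([3], Theorem 4.3) *Let $S$ map $H$ nonexpansively into a bounded set $C$, and let $A:C\to H$ be injective and $\beta$-inverse strongly monotone. Then $VI(\operatorname{Fix}(S),A)$ consists of one point $v$. If $c_n\in(0,2\beta)$, $c_n\to0$ and $u_n=(I-c_nA)Su_n$, then $ASu_n\to Av$ strongly.*

For compact $C$, Edelstein's theorem [4] shows that each $u_n$ can be computed by running (1) with a constant step, but it gives no estimate. This suggests a question. *How long must (1) be run before $ASx_n$ stays close to $Av$, and which feature of $S$ decides this?*

For fixed steps there is no bound that is uniform in $S$. To see this, take $S=(1-\varepsilon)P_{[-1,1]}$ on $\mathbb R$, $Ax=x-1/2$ and $x_0=1/2$, and let $\varepsilon\to0$. We therefore fix the data, put $t_n=c_0+\dots+c_{n-1}$, and consider
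$$E(t)=\lim_{c_0\to0}\ \sup_{n:\,t_n\ge t}\|ASx_n-Av\|.\tag{3}$$
The limit is taken over nonincreasing, nonsummable step sequences, constant ones included. We prove that it exists when $C$ is compact and convex.

In that case $S$ acts on its recurrent points as an orthogonal operator. Let its eigenvalues lie in a given finite set of multiplicative rank $k$. We show that the worst value of $E(t)$ has the following exact order.

| | $k\le1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| all $A$: $\phi_k(t)$ | $t^{-1/4}$ | $t^{-1/4}\sqrt{\log t}$ | $t^{-1/(k+2)}$ |
| gradients: $\psi_k(t)$ | $t^{-1/2}$ | $t^{-1/2}$ | $t^{-2/(k+2)}$ |

For gradients we also determine the exponent in each $\mathbb R^d$ with $d\ge2$. It first falls below $1/2$ at $d=7$. Finally, for a bounded closed convex set $C$ and steps satisfying (2), we show that Theorem 1.2 carries over to (1) exactly when $C$ is compact.

The earlier work on (1) without strong monotonicity that we know of excludes rotations. It takes $S$ to be attracting [5], strongly nonexpansive [6], or a proximal gradient mapping [7], and then $k=0$. Upper bounds with exponent $1/4$ for operator values in averaged splitting schemes appear in Davis and Yin [8].

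We first average out the rotation, in the manner of Krylov and Bogolyubov. A linear counterpart of this step is the quantum Zeno limit in [9]. The iterates then sweep out slowly moving tori of dimension at most $k$, and the rates come from Sobolev-type inequalities for monotone operators on these tori. The logarithm at $k=2$ has the same origin as the one in the Brezis–Gallouët inequality [10].

## 2 Preliminaries

For $\beta>0$, an operator $A$ is *$\beta$-inverse strongly monotone* if $\beta\|Ax-Ay\|^2\le\langle x-y,Ax-Ay\rangle$ on its domain. Such an operator is $1/\beta$-Lipschitz. We call it a *gradient* if it is a restriction of $\nabla f$, where $f:H\to\mathbb R$ is convex and $\nabla f$ is $1/\beta$-Lipschitz. We write $P_C$ for the metric projection and $N_C$ for the normal cone.

Except in Theorem 4.4, the *data* are:

- a compact convex set $C\subset H$ and a nonexpansive mapping $S:H\to C$;
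- an injective $\beta$-inverse strongly monotone operator $A:C\to H$;
- a starting point $x_0\in H$.

In the proofs we translate so that $v=0$.

The first lemma is classical in substance [11, 12].

**Lemma 2.1** *There are a compact convex set $\Omega$ with $\operatorname{Fix}(S)\subset\Omega\subset C$, a nonexpansive retraction $\rho:H\to\Omega$, and an orthogonal operator $Q$ such that $Q\Omega=\Omega$, $S=Q$ on $\Omega$, and $Q=I$ on $\Omega^\perp$. Moreover, $\sup_{x\in H}\|S^nx-Q^n\rho x\|$ decreases to $0$.*

*Proof* By the Arzelà–Ascoli theorem, the mappings $S^n=S^{n-1}|_C\circ S$, $n\ge1$, are precompact for uniform convergence on $H$. Their cluster points form a compact semigroup, which contains an idempotent $\rho=\lim_jS^{n_j}$.

The set $\Omega=\operatorname{Fix}(\rho)$ is compact and convex. It is $S$-invariant because $S\rho=\rho S$. As $S^{n_j}\to I$ on $\Omega$, the restriction $S|_\Omega$ is a surjective isometry. It fixes $0$, so it preserves inner products and extends to the required $Q$. The supremum in the statement is nonincreasing and tends to $0$ along $\{n_j\}$. □

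Thus $\Omega=\bigcap_nS^n(H)$, and $Q$ is determined by $S$. The powers of $Q$ are dense in a compact abelian group $G$ of isometries of $\Omega$, which acts orthogonally on $H$. Let $d\gamma$ be its Haar probability measure. For $z\in\Omega$, set
$$\bar z=\int\gamma z\,d\gamma\in\operatorname{Fix}(S),\qquad \bar Az=\int\gamma^{-1}A\gamma z\,d\gamma .$$
Since $0$ solves the variational inequality,
$$\langle\bar A0,z\rangle=\langle A0,\bar z\rangle\ge0\qquad(z\in\Omega).\tag{4}$$
Write $A_i=Q^{-i}AQ^i$. Lemma 2.1, Weyl's equidistribution theorem and the compactness of $\Omega$ give
$$\omega_N:=\sup_{x\in H}\|S^Nx-Q^N\rho x\|+\sup_{z\in\Omega}\Big\|\frac1N\sum_{i=1}^NA_iz-\bar Az\Big\|\longrightarrow0 .$$

The operator $\bar A$ is $\beta$-inverse strongly monotone on $\Omega$, so $\bar A+N_\Omega$ is maximal monotone. The following standard result therefore applies.

**Lemma 2.2** ([13], Théorème 3.1) *For each $z(0)\in\Omega$ there is a unique Lipschitz curve $z:[0,\infty)\to\Omega$ with*
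$$-\dot z=\bar Az+\nu,\qquad \nu(t)\in N_\Omega(z(t))\quad\text{a.e.}\tag{5}$$
*Its speed agrees a.e. with a nonincreasing function bounded by $\|\bar Az(0)\|$.*

For the solution with $z(0)=\rho x_0$, we put
$$E^*(t)=\sup_{\tau\ge t}\ \max_{\gamma\in G}\|A\gamma z(\tau)-A0\|.$$

Let $\Sigma(S)$ be the set of complex eigenvalues of $Q$. Since $G$ is compact and abelian, the eigenvectors span a dense subspace of the complexification of $H$.

Throughout, $\Sigma$ is a finite subset of the unit circle that contains $1$ and is closed under conjugation. Its *rank* $k$ is the largest number of multiplicatively independent elements in it. The powers of $(\lambda)_{\lambda\in\Sigma}$ are dense in a compact group $G_\Sigma\subset\mathbb T^\Sigma$, which is isomorphic to the product of $\mathbb T^k$ and a finite group.

If $\Sigma(S)\subset\Sigma$, then $\gamma\in G_\Sigma$ acts on the $\lambda$-eigenspace as multiplication by $\gamma_\lambda$. This action maps $G_\Sigma$ onto $G$, so we may integrate over $G_\Sigma$ instead of $G$. Put
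$$|\gamma|=\max_\lambda|1-\gamma_\lambda|,\qquad B_w=\{\gamma\in G_\Sigma:|\gamma|\le w\}.$$
For $0<w\le1$, the measure $|B_w|$ is comparable to $w^k$. Let $z_w$ be the mean of $\gamma z$ over $B_w$. Since $B_w$ is symmetric and $\|2-\gamma-\gamma^{-1}\|\le|\gamma|^2$, we have
$$\|z_w-z\|\le w^2\|z\|/2.\tag{6}$$

## 3 Inverse strongly monotone operators along the orbits of a rotation

In this section, $K$ denotes constants that depend only on $\Sigma$. The first two lemmas apply to any orthogonal operator with spectrum in $\Sigma$. They bound $A$ on a whole orbit in terms of the mean
$$D(z)=\int\langle A\gamma z,\gamma z-\bar z\rangle\,d\gamma=\langle\bar Az,z-\bar z\rangle .$$

**Lemma 3.1** *Let $\|z\|\le1$, let $A$ be $1$-inverse strongly monotone on the orbit of $z$, and put $m=\int A\gamma z\,d\gamma$. Then $D(z)\ge0$, and for $0<w\le1/2$,*
$$\max_\gamma\|A\gamma z-m\|\le w^2+K\sqrt{D(z)\Lambda_k(w)} .$$
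*Here $\Lambda_k(w)$ equals $1$ for $k\le1$, $\log(1/w)$ for $k=2$, and $w^{2-k}$ for $k\ge3$.*

*Proof* Write $h(\gamma)=A\gamma z$ and $D=D(z)$. Both $D$ and $m$ are unchanged when $z$ is replaced by $\gamma z$, so it is enough to estimate $h(1)-m$. Consider
$$\Theta(\eta)=\int\langle h(\eta\gamma)-h(\gamma),\eta\gamma z-\gamma z\rangle\,d\gamma=\langle\bar Az,(2-\eta-\eta^{-1})z\rangle .$$
This function is nonnegative and has mean $2D$. It lies in the finite-dimensional space spanned by the functions $|1-\eta_\lambda|^2$. Equivalence of norms on that space yields
$$\|h(\eta\,\cdot)-h\|_{L^2}^2\le\Theta(\eta)\le KD|\eta|^2.\tag{7}$$
Hence $\sum_{\xi\ne0}(1+|\xi|^2)\|\hat h(\xi)\|^2\le KD$. Here $\xi$ runs over the characters of $G_\Sigma$, and $|\xi|$ is the length of the $\mathbb Z^k$-component of $\xi$.

Let $h_w$ and $b(\xi)$ be the means of $h$ and $\xi$ over $B_w$. Then $|b(\xi)|\le1$ and $\sum|b(\xi)|^2\le Kw^{-k}$. Splitting the sum at $|\xi|=1/w$, we get
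$$\sum_\xi\frac{|b(\xi)|^2}{1+|\xi|^2}\le K\Lambda_k(w).$$
By the Cauchy–Schwarz inequality, $\|h_w-m\|^2\le KD\Lambda_k(w)$.

It remains to compare $h_w$ with $h(1)$. Jensen's inequality and inverse strong monotonicity give
$$\begin{aligned}\|h_w-h(1)\|^2&\le\frac1{|B_w|}\int_{B_w}\langle h(\gamma)-h(1),\gamma z-z\rangle\,d\gamma\\&=\frac1{2|B_w|^2}\iint_{B_w\times B_w}\langle h(\gamma)-h(\gamma'),\gamma z-\gamma'z\rangle\,d\gamma\,d\gamma'+\langle h_w-h(1),z_w-z\rangle .\end{aligned}$$
The integrand of the double integral is nonnegative, so by (7) that integral is at most $\int_{B_{2w}}\Theta\le KDw^{k+2}$. Using (6), we obtain
$$\|h_w-h(1)\|\le w^2/2+K\sqrt{Dw^{2-k}}.$$
Since $w^{2-k}\le K\Lambda_k(w)$, the lemma follows. □

For gradients we can control one more derivative, and this removes the logarithm.

**Lemma 3.2** *Let $f:H\to[0,\infty)$ be convex with $1$-Lipschitz gradient $A$. Let $\|z\|\le1$ and $\bar f(z)=\int f(\gamma z)\,d\gamma$. Then, for $0<w\le1/2$,*
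$$\max_\gamma f(\gamma z)\le K\big(\bar f(z)+D(z)\big)\,w^{-\max\{k-2,0\}}+w^4 .$$

*Proof* The function $F(\gamma)=f(\gamma z)$ is of class $C^{1,1}$. Let $X$ be a unit vector of the Lie algebra of $G_\Sigma$, acting on $H$ as a skew operator. Monotonicity of $A$ gives $X^2F(\gamma)\ge\langle A\gamma z,X^2\gamma z\rangle$ a.e. Since $X^2F$ has mean zero,
$$\|X^2F\|_{L^1}\le2\int|\langle A\gamma z,X^2\gamma z\rangle|\,d\gamma .$$

Fix $x=\gamma z$, and set
$$\chi(\eta)=\langle Ax,\eta x-\bar z\rangle,\qquad q(x)=\langle Ax,x-\bar z\rangle-f(x).$$
The function $\chi$ has mean zero, and convexity gives $\chi(\eta)\le f(\eta x)+q(x)$. Therefore $q(x)+\bar f(z)\ge0$ and $\|\chi\|_{L^1}\le2(q(x)+2\bar f(z))$. As $\chi$ belongs to a fixed finite-dimensional space,
$$|\langle Ax,X^2x\rangle|=|X^2\chi(1)|\le K\big(q(x)+2\bar f(z)\big).$$
The mean of $q$ over the orbit is $D(z)-\bar f(z)$. After polarization in $X$, we obtain
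$$\|F\|_{W^{2,1}}\le K\big(\bar f(z)+D(z)\big).$$

For $k\le2$, the space $W^{2,1}$ embeds in $L^\infty$, which finishes the proof. For $k\ge3$, it embeds in $L^{k/(k-2)}$; see [14] for both embeddings. Jensen's and Hölder's inequalities then give
$$f(z_w)\le K\big(\bar f(z)+D(z)\big)w^{2-k}.$$
Since $f\ge0$, we have $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is $1$-Lipschitz. Together with (6), this gives $f(z)\le2f(z_w)+w^4$. The same argument applies at every point of the orbit. □

We next estimate these means along the solutions of (5). Put
$$D_0(z)=\langle\bar Az-\bar A0,z\rangle\ \ge\ \beta\int\|A\gamma z-A0\|^2\,d\gamma .$$

**Lemma 3.3** *The solutions of (5) satisfy $D_0(z)\le-\frac12\frac d{dt}\|z\|^2$ a.e., and they tend to $0$ uniformly in $z(0)$. If $\beta=1$, $\|z(0)\|\le1$ and $t\ge2$, then $D(z(t))$ and $D_0(z(t))$ are at most $t^{-1/2}$. If, in addition, $A$ is a gradient, they are at most $t^{-1}$.*

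*Proof* Let $p=\langle\bar A0,z\rangle$, which is nonnegative by (4). Since $\langle\nu,z\rangle\ge0$,
$$D_0(z)+p=\langle\bar Az,z\rangle\le-\langle\dot z,z\rangle .\tag{8}$$
The function $D_0$ is continuous, and by injectivity it is positive on $\Omega\setminus\{0\}$. As $\Omega$ is compact, the first assertion follows.

Now let $\beta=1$ and $\|z(0)\|\le1$. We have $\langle\nu,z-\bar z\rangle\ge0$ and $\|z-\bar z\|\le\|z\|\le1$. So both $D(z)$ and $D_0(z)$ are at most $\|\dot z\|$ a.e. By continuity, it suffices to bound the speed a.e.

Because $\langle\nu(\tau),z(\tau\pm s)-z(\tau)\rangle\le0$, we have $\langle\nu,\dot z\rangle=0$ a.e. Thus $\|\dot z\|^2=-\langle\bar Az,\dot z\rangle$, which implies
$$\|\dot z\|^2+2\dot p\le\|\bar Az-\bar A0\|^2\le D_0(z).$$
Multiply by $\tau$ and integrate over $[0,t]$. The speed is nonincreasing, and $\int_0^\infty(D_0+p)\le1/2$ by (8). Hence
$$\frac{t^2}2\|\dot z(t)\|^2\le t\int_0^tD_0+2\int_0^tp\le\frac t2 .$$

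If $A=\nabla f$, let $u=\bar f(z)-\bar f(0)$. Then $\|\dot z\|^2=-\dot u$, and $0\le u\le\langle\bar Az,z\rangle$ by convexity and (4). The same integration gives $\frac{t^2}2\|\dot z(t)\|^2\le\int_0^tu\le\frac12$. □

The following example supplies all our lower bounds. In it, a slowly moving variable carries a torus into a half-space where $A$ is large.

**Example 1** For every $\Sigma$ and all large $t$, there are finite-dimensional data with $\Sigma(S)\subset\Sigma$, $\beta=1/6$, $\|x_0-v\|\le2$ and $E^*(t)\ge\phi_k(t)/K$. There are also such data with $A$ a gradient and $E^*(t)\ge\psi_k(t)/K$. In the gradient case, $S$ does not depend on $t$, and $\dim H$ equals $2$ for $k\le2$ and $\#\Sigma$ for $k\ge3$.

For gradients and $k\le2$, take
$$C=[-1,1]\times\{0\},\qquad S=P_C,\qquad f(y,\zeta)=\tfrac12(y/\sqrt t+\zeta)^2,\qquad x_0=(1,0).$$
Then $z(t)=(e^{-1},0)$, so $E^*(t)\ge e^{-1}t^{-1/2}$. We treat the other cases in four steps.

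*(a) The slow variable.* We need a linear $\frac12$-inverse strongly monotone operator $L$ on a Euclidean space $H_2$, unit vectors $y_0,q$, and numbers $b>-1$ and $T>0$, such that
$$\langle q,e^{-\tau L}y_0\rangle\le b\quad(0\le\tau\le t),\qquad \langle q,e^{-(t+T)L}y_0\rangle\ge b+\tfrac15 .\tag{9}$$
For gradients, take $H_2=\mathbb R$, $L=1/t$, $y_0=-1$, $q=1$, $b=-e^{-1}$ and $T=t$.

For general operators, take $T=10\sqrt t$, $b=1/9$, and $H_2=\mathbb C^N$ regarded as a real space. Put
$$J=\operatorname{diag}(ij/N)_{j=1}^N,\quad L=J/\sqrt t+I/t,\quad y_0=N^{-1/2}(1,\dots,1),\quad q=e^{-(t+T)J/\sqrt t}y_0 .$$
Then $\|Ly\|^2\le2\|y\|^2/t=2\langle Ly,y\rangle$. With $s=(t+T-\tau)/\sqrt t$, we have
$$\langle q,e^{-\tau L}y_0\rangle=e^{-\tau/t}\frac1N\sum_{j=1}^N\cos(js/N).$$
For $\tau\in[0,t]$ we have $s\ge10$, and the mean of the cosines tends uniformly to $(\sin s)/s$ as $N\to\infty$. At $\tau=t+T$ the value is $e^{-1-10/\sqrt t}$. So (9) holds if $t$, and then $N$, is large.

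*(b) The data.* Let $Q_1$ be an orthogonal operator on a Euclidean space $H_1$ whose eigenvalues are simple and form the set $\Sigma\setminus\{1\}$. If that set is empty, take $H_1=\mathbb R$ and $Q_1=I$. Fix a unit vector $p\in H_1$ with a nonzero component in every eigenspace.

In $H=H_1\oplus H_2\oplus\mathbb R$, let $C$ be the ball of radius $2$ of $H_1\oplus H_2$, and let $S=(Q_1\oplus I\oplus I)P_C$. Then $\Omega=C$. Let $x_0=(p,y_0,0)$.

Let $\mu$ and $g$ be nondecreasing Lipschitz functions that vanish on $(-\infty,0]$ and satisfy $(g')^2\le\mu'\le1$. Define
$$\ell(x,y)=\langle p,x\rangle+\langle q,y\rangle-1-b,\qquad A(x,y,0)=\big(\mu(\ell)p,\ Ly+\mu(\ell)q,\ g(\ell)\big).$$
Both $|\mu(s)-\mu(s')|^2$ and $|g(s)-g(s')|^2$ are at most $(\mu(s)-\mu(s'))(s-s')$. So $A$ is the sum of a $\frac12$- and a $\frac13$-inverse strongly monotone operator, and $A0=0$.

For $0<\varepsilon\le1$, the operator $A+\varepsilon I$ is injective and $\frac16$-inverse strongly monotone, and it has $v=0$. Its solution of (5) differs from that of $A$ by at most $2\varepsilon\tau$ at time $\tau$. We may therefore compute with $\varepsilon=0$.

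*(c) A criterion for entering the half-space.* As $\|z\|\le\sqrt2$, the normal cone in (5) only cancels the last coordinate. Let
$$z^0(\tau)=(p,e^{-\tau L}y_0,0),\qquad \Phi(\tau)=\int\mu(\ell(\gamma z(\tau)))\,d\gamma .$$
By (9), $z=z^0$ on $[0,t]$. After that, $\|z(\tau)-z^0(\tau)\|\le\sqrt2\int_t^\tau\Phi$.

The function $\gamma\mapsto\langle p,\gamma p\rangle=1-\frac12\|\gamma p-p\|^2$ has a unique maximum on $G_\Sigma$, and this maximum is nondegenerate. These properties persist under $C^2$-small perturbations. So there is $\eta\in(0,1/20)$ such that, for $\|x-p\|\le\eta$ and $s>0$, the set where $\langle p,\gamma x\rangle$ is within $s$ of its maximum has measure at most $Ks^{k/2}$.

Fix $0<h\le1/10$. As long as $\|z-z^0\|\le\eta$ and $\max_\gamma\ell(\gamma z)\le h$, we get
$$\Phi\le KI_h,\qquad I_h:=\int_0^h\mu'(s)(h-s)^{k/2}\,ds .$$
Choose $\kappa\in(0,1)$ with $\sqrt2K\kappa<\eta$, and suppose that $I_h\le\kappa/T$. If $\max_\gamma\ell(\gamma z)$ stayed below $h$ on $[t,t+T]$, then $\|z-z^0\|$ would stay below $\eta$. By (9), this would give $\ell(z(t+T))\ge1/5-\sqrt2/20>h$, a contradiction. Hence $\ell(\gamma z(\tau))=h$ for some $\gamma$ and some $\tau\ge t$, and
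$$E^*(t)\ge\max\{\mu(h),g(h)\}.$$

*(d) The choice of $\mu$ and $g$.* Each of the following choices satisfies $I_h\le\kappa/T$ for large $t$.

- For $k\ge3$, take $\mu(s)=s_+$, $g=0$ and $h=(\kappa/T)^{2/(k+2)}$. Then $E^*(t)\ge h$. The last coordinate can be dropped, and $A$ is a gradient when $L=1/t$.
- For $k\le1$, take $h=1/10$, $g(s)=\sqrt{\kappa/T}\,s_+$ and $\mu'=(g')^2$. Then $E^*(t)\ge T^{-1/2}/K$.
- For $k=2$, take $h=1/10$ and $\alpha=\sqrt{\kappa/(T\log T)}$. Let $g'(s)=\alpha/(h-s)$ on $(0,h-\alpha)$ and $g'=0$ elsewhere, and let $\mu'=(g')^2$. Then $I_h=\alpha^2\log(h/\alpha)$, while $g(h)=\alpha\log(h/\alpha)\ge\sqrt{(\log T)/T}/K$.

Substituting $T=t$ or $T=10\sqrt t$ gives the stated bounds.

## 4 Main results

We first show that (1) follows the rotated solution of (5).

**Theorem 4.1** *Let the data be as in Section 2, and let $z$ solve (5) with $z(0)=\rho x_0$. For $1\le N\le n$, put $\delta=c_0+\sum_{i=1}^{n-1}|c_i-c_{i-1}|$. Then*
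$$\|x_n-Q^nz(t_n)\|^2\le K(1+t_n)(\omega_N+N\delta),$$
*where $K$ depends only on $\beta$, $\operatorname{diam}C$ and $M=\max_C\|A\|$.*

*Proof* The left side is at most $(M+\operatorname{diam}C)^2$, so we may assume that $N\delta\le1$. Put
$$\eta=\omega_N+N\delta,\quad z_i=z(t_i),\quad y_i=Q^{-i-1}Sx_i,\quad e_i=\|x_i-Q^iz_i\|^2 .$$
Every step before $n$ is at most $\delta$. Hence $\|x_{j+i}-S^ix_j\|\le iM\delta$ whenever $j+i\le n$. In particular, $e_N\le K\eta$.

Divide $\{N,\dots,n-1\}$ into blocks of length $N$, the last of which may be shorter. For the block starting at $m$, let $y^*=Q^{N-m}\rho x_{m-N}\in\Omega$. By Lemma 2.1, throughout the block we have
$$\|y_i-y^*\|\le\omega_N+2NM\delta,\qquad \|z(\tau)-z_m\|\le NM\delta .\tag{10}$$

Nonexpansiveness gives $\|y_i-z_i\|^2=\|Sx_i-SQ^iz_i\|^2\le e_i$. Also,
$$Q^{-i-1}x_{i+1}-z_{i+1}=y_i-z_i-c_iA_{i+1}y_i+\int_{t_i}^{t_{i+1}}(\bar Az+\nu)\,d\tau .$$
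We expand the square and use (10), the bound $\|\nu\|\le2M$, and the inequalities
$$\langle A_{i+1}y_i-A_{i+1}z_i,y_i-z_i\rangle\ge0,\qquad\langle\nu(\tau),y^*-z(\tau)\rangle\le0.$$
The result is
$$e_{i+1}-e_i\le2c_i\langle\bar Az_m-A_{i+1}z_m,\,y^*-z_m\rangle+Kc_i\eta .$$

Since $\bar A$ commutes with $Q$, the mean of $A_{i+1}z_m$ over a full block is within $\omega_N$ of $\bar Az_m$. Let $V$ be the variation of the steps within the block. Comparing each $c_i$ with the smallest step of the block, we see that a full block contributes at most $K\eta\sum c_i+KNV$. A shorter last block contributes at most $KN\delta$. Summing over the blocks proves the theorem. □

**Corollary 4.1** *For such data and $t>0$, the limit (3) exists and $E(t)=E^*(t)$.*

*Proof* For nonincreasing steps, every tail of the sequence has $\delta\le2c_0$. Given $\varepsilon>0$, use Lemma 3.3 to choose $T>t$ such that every solution of (5) has norm at most $\varepsilon$ from time $T$ on.

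If $t_n>T+1$, apply Theorem 4.1 starting from an index $m$ with $T\le t_n-t_m\le T+1$. This gives $\|x_n\|\le\varepsilon+o(1)$ as $c_0\to0$, uniformly in such $n$.

If $t\le t_n\le T+1$, Theorem 4.1 gives $ASx_n=AQ^{n+1}z(t_n)+o(1)$ uniformly. Long runs of consecutive powers of $Q$ are arbitrarily dense in $G$. So the pairs $(Q^{n+1},t_n)$ become dense in $G\times[t,T+1]$ as $c_0\to0$. Letting $\varepsilon\to0$ completes the proof. □

We can now answer the question of Section 1.

**Theorem 4.2** *Let the finite set $\Sigma$ have rank $k$. Consider all data as in Section 2, in all Hilbert spaces, with $\Sigma(S)\subset\Sigma$, $\beta=1$ and $\|x_0-v\|\le1$. There is a constant $K$, depending only on $\Sigma$, such that*
$$K^{-1}\phi_k(t)\le\sup E(t)\le K\phi_k(t)\qquad(t\ge2).$$
*If the supremum is restricted to gradients, the same holds with $\psi_k$ in place of $\phi_k$.*

*Proof* Let $\tau\ge t$ and $z=z(\tau)$. Put $\sigma=t^{-1/2}$ in general and $\sigma=t^{-1}$ for gradients, and let $w=\frac12\sigma^{1/(k+2)}$. By Lemma 3.3, $D(z)$ and $D_0(z)$ are at most $\sigma$.

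The mean $m$ in Lemma 3.1 satisfies $\|m-A0\|^2\le D_0(z)$. Hence
$$\|A\gamma z-A0\|\le w^2+K\sqrt{\sigma\Lambda_k(w)}\le K\phi_k(t).$$

If $A=\nabla f$, let $f_0=f-f(0)-\langle A0,\cdot\rangle\ge0$. Passing to $f_0$ leaves $D$ unchanged, and $\bar f_0(z)\le D_0(z)$ by convexity. Lemma 3.2 yields
$$\|A\gamma z-A0\|^2\le2f_0(\gamma z)\le K\sigma w^{-\max\{k-2,0\}}+2w^4\le K\psi_k(t)^2 .$$
By Corollary 4.1, this proves the upper bounds.

For the lower bounds, replace $S$, $A$, $x_0$ by $R^{-1}S(R\,\cdot)$, $(\beta/R)A(R\,\cdot)$, $x_0/R$. This normalizes $\beta$ to $1$ and turns $E(t)$ into $(\beta/R)E(\beta t)$. So Example 1 gives the lower bounds for large $t$. They extend to all $t\ge2$ because $E$ is nonincreasing. □

In $\mathbb R^d$, the rank is at most $d/2$. When it equals $d/2$, no direction is left for the slow variable of Example 1. For gradients this improves the rate, and we obtain the exact exponent in every dimension $d\ge2$.

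**Theorem 4.3** *Let $H=\mathbb R^d$ with $d\ge2$, and put*
$$\theta_d=\min\Big\{\frac12,\ \frac2{\lceil d/2\rceil+1}\Big\}.$$
*For $C$ and $S$ as in Section 2, let $E_S(t)$ be the supremum of $E(t)$ over all injective gradients with $\beta=1$ and all $x_0$ with $\|x_0-v\|\le1$. Then $E_S(t)=O(t^{-\theta_d})$ as $t\to\infty$ for every $S$. Moreover, $\liminf_{t\to\infty}t^{\theta_d}E_S(t)>0$ for some $S$.*

*Proof* For the lower bound, let $\Sigma$ consist of $1$ and $\lceil d/2\rceil-1$ multiplicatively independent numbers together with their conjugates. Use Example 1, rescaled as above. If its dimension is less than $d$, compose $S$ and $f$ with an orthogonal projection.

For the upper bound, take $\Sigma=\Sigma(S)\cup\{1\}$. Theorem 4.2 suffices unless $d=2k$ and $k\ge3$. In that case $H=\mathbb C^k$, and $G=\mathbb T^k$ acts coordinatewise.

Subtracting an affine function from $f$ then does not change $\bar A$, so we assume that $f\ge0=f(0)$ and $A0=0$. The flow (5) is nonexpansive and commutes with $G$. Comparing $z$ with its image under a sign change of the $j$th coordinate shows that the modulus $r_j(\tau)$ of that coordinate is nonincreasing.

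Fix $t\ge2$, and put $\Delta(\tau)=\sum_j(r_j(\tau)-r_j(t))$ for $\tau\in[0,t]$. Lemma 3.3 gives $D_0(z)\le-\dot\Delta$ a.e. If $\Delta(\tau)=0$ for some $\tau<t$, then $D_0(z(t))=0$, and $A$ vanishes on the orbit of $z(t)$. Otherwise $\int_0^tD_0(z)/\sqrt\Delta\le2\sqrt k$. So there is $s<t$ with
$$D_0(z(s))\le K\sqrt{\Delta(s)}/t.\tag{11}$$
After relabeling, $r_1(s)-r_1(t)\ge\Delta(s)/k$.

Let $x=(x^{(1)},x')$ lie on the orbit of $z(t)$. Choose $\alpha\in(0,\pi]$ with $(\sin\alpha)/\alpha=r_1(t)/r_1(s)$. Then $\alpha^2\ge6\Delta(s)/k$. The point $x^{(1)}$ is the barycenter of an arc of half-angle $\alpha$ on the circle $|\zeta|=r_1(s)$. The point $x'$ lies in the convex hull of the torus $O'$ with radii $r_2(s),\dots,r_k(s)$. By convexity, $f(x)$ is at most the mean of $\max_{\{\zeta\}\times O'}f$ over this arc.

Apply Lemma 3.2 to each set $\{\zeta\}\times O'$, which is an orbit of $\mathbb T^{k-1}$. Denote the two nonnegative quantities in that lemma by $\bar f_\zeta$ and $D_\zeta$. The mean of $\bar f_\zeta$ over the whole circle is $\bar f(z(s))\le D_0(z(s))$. The mean of $D_\zeta$ is
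$$D_0(z(s))-\int\langle A\gamma z(s),P_1\gamma z(s)\rangle\,d\gamma\ \le\ D_0(z(s)),$$
where $P_1$ projects onto the first coordinate. The integral is nonnegative by monotonicity, applied to the pairs $y$ and $y-2P_1y$. By (11), for $0<w\le1/2$,
$$f(x)\le\frac K\alpha D_0(z(s))\,w^{3-k}+w^4\le\frac Kt\,w^{3-k}+w^4 .$$
Taking $w=\frac12t^{-1/(k+1)}$, we obtain $\|Ax\|\le\sqrt{2f(x)}\le Kt^{-2/(k+1)}=Kt^{-\theta_d}$. Corollary 4.1 completes the proof. □

When $\omega_N$ decays like a power, the upper bounds of Theorem 4.2 also hold along a single run of (1), with no passage to a limit.

**Corollary 4.2** *Let the data be as in Section 2, with $\Sigma(S)$ finite of rank $k$ and $\omega_N=O(N^{-r})$ for some $r>0$. Let $c_n=(n+1)^{-\alpha}$, where $\frac{2+2r}{2+3r}\le\alpha<1$. Then*
$$\|ASx_n-Av\|=O\big(\phi_k(n^{1-\alpha})\big).$$
*For gradients, $\phi_k$ can be replaced by $\psi_k$.*

*Proof* Apply Theorem 4.1 starting from the index $\lfloor n/2\rfloor$, with $N=\lceil n^{\alpha/(1+r)}\rceil$. The elapsed time has order $n^{1-\alpha}$, and $\delta=O(n^{-\alpha})$. So the squared distance to the rotated solution of (5) is
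$$O\big(n^{1-\alpha-\alpha r/(1+r)}\big)=O\big(n^{-(1-\alpha)}\big).$$
Now apply the bounds on $E^*$ from Theorem 4.2, rescaled with $R=1+\operatorname{diam}C$. □

Finally, we show that compactness cannot be weakened to boundedness, although boundedness suffices in Theorem 1.2.

**Theorem 4.4** *Let $C\subset H$ be nonempty, bounded, closed and convex.*

(i) *If $C$ is compact and (2) holds, then $x_n\to v$ and $ASx_n\to Av$ for all data as in Section 2.*

(ii) *If $C$ is not compact and $c_n\to0$, then there are a nonexpansive mapping $S:H\to C$, an injective affine gradient $A$ and a point $x_0\in C$ such that $ASx_n$ does not converge strongly to $Av$.*

*Proof* (i) Given $\varepsilon>0$, choose $T>0$ such that every solution of (5) has norm at most $\varepsilon$ from time $T$ on. For large $n$, start from an index $m$ with $T\le t_n-t_m\le T+1$. As $n\to\infty$, both $m$ and $n-m$ tend to infinity, and
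$$\delta\le c_m+(T+1)\sup_{i>m}|c_{i-1}/c_i-1|\to0 .$$
Theorem 4.1 gives $\limsup\|x_n\|\le\varepsilon$.

(ii) We prescribe an orbit and extend by Kirszbraun's theorem, a device used by Genel and Lindenstrauss [15].

Some sequence in $C$ converges weakly but not strongly, and we may take its limit to be $0$. By convexity, there are $r>0$ and weakly null unit vectors $p_n$ with $rp_n\in C$.

Put $c_{-1}=0$. Choose $\alpha_n\in(0,\frac12]$, equal to $\frac12$ infinitely often, with $\sum c_{n-1}\alpha_n<\infty$. Define
$$r_0=r,\qquad s_n=(1-c_{n-1}\alpha_n)r_n,\qquad r_{n+1}=(1-2^{-n-1})^{1/2}s_n .$$
Then $r_n$ decreases to some $r_\infty>0$. Let $\varepsilon>0$ be small, and thin out $\{p_n\}$ so that $|\langle p_i,p_j\rangle|\le\varepsilon2^{-i-j}$ for $i\ne j$.

Let $P$ be the projection onto $\{p_n:n\ge0\}^\perp$, and set
$$A=P+\sum_j\alpha_j\langle p_j,\cdot\rangle p_j.$$
This operator is symmetric and injective, and $0\le A\le I$. Moreover, $\|Ap_n-\alpha_np_n\|\le\varepsilon2^{-n}$.

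Put $q_n=r_np_n$ and $x_n=(I-c_{n-1}A)q_n$, so that $\|x_n-s_np_n\|\le r\varepsilon2^{-n}$. For $m<n$ and small $\varepsilon$,
$$\|x_m-x_n\|^2-\|q_{m+1}-q_{n+1}\|^2\ge2^{-m-1}r_\infty^2-Kr^2\varepsilon2^{-m}\ge0,$$
where $K$ is an absolute constant. In the same way, $\|q_{m+1}\|\le\|x_m\|$.

So the assignment $0\mapsto0$, $x_n\mapsto q_{n+1}$ is nonexpansive. Extend it to $H$ and compose with $P_C$ to obtain $S$. Then $\{x_n\}$ satisfies (1), $v=0$ and $Av=0$. However, $\|ASx_n\|\ge r_\infty\alpha_{n+1}$, which equals $r_\infty/2$ infinitely often. □

**Remark 4.1** The lower bounds in Theorems 4.2 and 4.3 concern the limit (3), and the extremal operator depends on $t$. We do not claim that Corollary 4.2 is sharp for a fixed operator. For operators that are not gradients, the dimension in Example 1 grows with $t$, and we have not determined their exact exponent in a fixed $\mathbb R^d$.
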